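# REGRESSION TYPE PROBLEMS WITH A NUISANCE FUNCTION

Claude

*Autonomous unpublished manuscript*

Let $Y_1,\dots,Y_n$ be independent given $X_1,\dots,X_n\in[0,1]^d$, with densities $f(y|\theta(X_i),v(X_i))$. The family $f(y|t,v)$ is known, smooth and identifiable, and satisfies a constant rank condition. The real function $\theta$ and the nuisance function $v$ have Hölder smoothness $\beta$ and $\alpha$. Let $k\le\infty$ be the least order of the $v$-derivatives of $f$ needed to express $\partial_tf$ linearly. On a regular grid, the minimax $L_1$-risk for $\theta$ is shown to be of order $n^{-\beta/(2\beta+d)}+n^{-k\alpha/d}$. For a uniform random design, the rate $n^{-\beta/(2\beta+d)}$ is attainable if and only if $k\alpha/d\ge\beta/(2\beta+d)$. Below this threshold the exact exponent is found for real-valued $v$ and $\alpha\le1$. It depends on the parity of $k$.

*AMS subject classifications.* Primary 62G08; secondary 62C20.

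*Key words and phrases.* Nonparametric regression, nuisance parameters, minimax rates, estimating functions, variance function.

## 1. Introduction

A conditional mean of smoothness $\beta$ on $[0,1]^d$ can be estimated at the rate $n^{-\beta/(2\beta+d)}$ [Stone (1982)]. Yatracos (1989) asked whether this rate persists for other parameters of the conditional density. He showed that it does when the rest of the density is known; see Yatracos (1992) for $d\ge3$. Remark 1 of the first paper allows a second unknown function $v(x)$, provided the sets on which two densities are compared are free of $v$. Most models lack this property, and two questions remain.

1. Which parameters keep Stone's rate in the presence of a nuisance function?
2. What is the optimal rate for the others?

Answers are known for particular models. For the variance in normal regression on a grid, a mean of smoothness $\alpha$ adds $n^{-2\alpha/d}$ to the rate [Wang, Brown, Cai and Levine (2008); Cai, Levine and Wang (2009)]. For a random design and small $\alpha$, the exponent is $4/(4+2d/\beta+d/\alpha)$. This was found for the variance with $d=1$ by Shen, Gao, Witten and Han (2020), and for conditional treatment effects by Kennedy, Balakrishnan, Robins and Wasserman (2024).

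Here general smooth families are treated. The relevant feature of the family is *the least order $k$ of an equation*

$$\partial_tf(y|t,v)=\sum_{1\le|i|\le k}c_i(t,v)\,\partial_v^if(y|t,v)\tag{1}$$

*that it satisfies.* For the normal variance, (1) is the heat equation, and the rates just quoted are those of the case $k=2$. Every order $2,3,\dots,\infty$ occurs in familiar models.

Under the assumptions of Section 2, both questions are answered for the grid, for all $\alpha,\beta,d$ and every dimension of $v$. The first is answered in the same generality for the uniform random design. For that design the second is answered when $v$ is real-valued and $\alpha\le1$; the condition on $\alpha$ is automatic if $d\le2k$. The minimax risk is then $n^{-\rho+o(1)}$, where

$$\rho=\frac{k+k_*}{k_*(2+d/\beta)+d/\alpha},\qquad k_*=2\lfloor k/2\rfloor.\tag{2}$$

Thus odd orders are harder than the formula for even orders would suggest. To prove this, we construct a prior on $v$ that oscillates on a cascade of scales.

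Several tools come from earlier work. Estimating functions orthogonal to higher derivatives in the nuisance parameter, as in Lemma 1(b), appear in Waterman and Lindsay (1996), Mackey, Syrgkanis and Zadik (2018) and Bonhomme, Jochmans and Weidner (2024). Substituting a standard estimate of $v$ into such a function gives the bias bound $n^{-k\alpha/(2\alpha+d)}$. We reduce it by estimating the terms of a Taylor expansion, in the spirit of Birgé and Massart (1995) and Robins, Li, Tchetgen and van der Vaart (2008). Close pairs of design points and priors with matching moments are used in the papers on variance cited above. The special role of the normal law in Example 2 has a counterpart in Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025).

## 2. Notation, assumptions, examples

Let $f(y|t,v)$ be positive densities with respect to a measure $\mu$, indexed by $(t,v)$ in an open set $O\subset R\times R^p$. Write $E_{t,v}$ for the corresponding expectation. Let $S_j(t,v)$ be the span in $L_1(\mu)$ of the derivatives $\partial_v^if(\cdot|t,v)$, $1\le|i|\le j$.

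**DEFINITION.** The *order* of the family at $(t,v)$ is the least $j$ such that $\partial_tf(\cdot|t,v)\in S_j(t,v)$. It is infinite if there is no such $j$.

The following assumptions are made.

**A1.** The density is infinitely differentiable in $(t,v)$. For each partial derivative $\partial$, of any order, every moment of $\sup_O|\partial f(Y|\cdot)|/f(Y|\cdot)$ under $E_{t,v}$ is bounded on $O$.

**A2.** Distinct parameters give distinct distributions, and the $p+1$ first derivatives of $f$ are linearly independent at each point of $O$.

**A3.** The order has the same value $k$ throughout $O$. For each finite $j\le k$, the dimension of $S_j$ is constant on $O$.

By A2, $k\ge2$. For each $j$, the dimensions of $S_j$ and of its sum with the span of $\partial_tf$ are locally constant on a dense open set. The role of A3 is to exclude points where they jump. If $k<\infty$, A3 implies that (1) holds locally with smooth coefficients.

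In the examples, $O$ is relatively compact in the parameter set described. Examples 2 and 3 are verified in the Appendix.

**EXAMPLE 1. Normal model.** If $t$ is the mean and $v$ the variance, then $\partial_tf$ is odd in $y-t$ and the elements of $S_j$ are even. Hence $k=\infty$. If the roles are exchanged, $k=2$.

**EXAMPLE 2. Scale model.** Let $f(y|t,v)=t^{-1}g((y-v)/t)$, with $g$ known and such that A1 holds. Then $k=\infty$ unless $g$ is normal. With logistic or Student errors, the scale function therefore has Stone's rate for every $\alpha>0$.

**EXAMPLE 3. Ordered logit model.** Let $Y\in\{1,\dots,m+1\}$, $m\ge2$, and let $\operatorname{logit}P(Y\le j)=(b_j-v)/t$, with $t>0$ and known $b_1<\dots<b_m$. If $m$ is even, then $k=m$. If $m$ is odd, then $k=m$ on the region $v<b_1$.

**EXAMPLE 4. Exponential model.** Let $f$ be proportional to $\exp\{tA(y)+vy\}$ on $[0,1]$, with $A$ continuous and not affine. Then $S_j$ consists of the products of $f$ with centered polynomials of degree at most $j$. So $k$ is the degree of $A$ if $A$ is a polynomial, and $k=\infty$ otherwise.

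**EXAMPLE 5. A functional of a multinomial law.** Let $Y$ take $p+2$ values, and let $(t,v)$ be a smooth chart in the open simplex. Then $S_1$ is the tangent space of a level hypersurface of $t$. If these hypersurfaces are flat, $k=\infty$. If their second fundamental form is nowhere zero, $k=2$.

A function on $[0,1]^d$ has *smoothness $s$* if its derivatives of orders $1,\dots,\lceil s\rceil-1$ are bounded by a fixed $L>0$, and those of order $\lceil s\rceil-1$ are Hölder with exponent $s+1-\lceil s\rceil$ and constant $L$. Fix a compact set $\mathcal K\subset O$ with nonempty interior. Let $\Theta$ be the set of pairs $(\theta,v)$ with values in $\mathcal K$ such that $\theta$ has smoothness $\beta>0$ and $v$ has smoothness $\alpha>0$. The minimax risk is

$$\mathcal R_n=\inf_{\hat\theta}\sup_{(\theta,v)\in\Theta}E\int|\hat\theta(x)-\theta(x)|\,dx.$$

In the *grid design*, $n^{1/d}$ is an integer and the $X_i$ are the centers of $n$ equal cubes partitioning $[0,1]^d$. In the *uniform design*, they are independent and uniform on $[0,1]^d$. Positive constants not depending on $n$ or $(\theta,v)$ are denoted by $c$ and $C$, and $a\asymp b$ means $cb\le a\le Cb$. Throughout, $n$ is large.

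## 3. The estimates and their rates

**THEOREM 1.** *Under A1–A3 and the grid design,*

$$\mathcal R_n\asymp n^{-\beta/(2\beta+d)}+n^{-k\alpha/d},$$

*where the last term is zero if $k=\infty$.*

**THEOREM 2.** *Assume A1–A3 and the uniform design.*

(a) *If $k\alpha/d\ge\beta/(2\beta+d)$, then $\mathcal R_n\asymp n^{-\beta/(2\beta+d)}$. Otherwise $\mathcal R_n\ge n^{c-\beta/(2\beta+d)}$ for some $c>0$ and all large $n$.*

(b) *Suppose that $k\alpha/d<\beta/(2\beta+d)$, $p=1$ and $\alpha\le1$. With $\rho$ as in (2), for every $\delta>0$ and all large $n$,*

$$n^{-\rho-\delta}\le\mathcal R_n\le Cn^{-\rho}.$$

The upper bounds are proved in this section and the lower bounds in the next. Call a function of responses and parameters *simple* if it is a finite sum of products of a bounded function of the responses and a smooth, compactly supported function of the parameters.

**LEMMA 1.** (a) *There are a bounded vector-valued statistic $g$ and smooth, compactly supported maps $T,B$ such that $(T,B)(E_{t,v}g)=(t,v)$ on $\mathcal K$.*

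(b) *For each finite $j\le k$ there is a simple $\psi_1$ such that, for $(t,b)$ near $\mathcal K$ and small $u,w$,*

$$|E_{t+u,b+w}\psi_1(Y;t,b)-u|\le C\{|w|^j+|u|(|u|+|w|)\}.$$

(c) *If $p=1$ and $k<\infty$, there is a simple $\psi_2$ with the following property. Let $(t,b)$ and $(t',b)$ be near $\mathcal K$. Let $Y,Y'$ be independent with parameters $(t+u,b+w)$ and $(t'+u',b+w')$. Suppose that $cR^2\le r\le R\le\tau$, with $\tau$ small, and that*

$$|w|,|w'|\le CR,\qquad|w-w'|\le Cr,\qquad|u|,|u'|,|t-t'|\le C\tau.$$

*Then*

$$\Big|E\psi_2(Y,Y';t,t',b)-\frac{u+u'}2\Big|\le C\{r^{k_*}R^{k-k_*}+\tau(|u|+|u'|)\}.$$

**PROOF.** By A1, expectations of bounded statistics are smooth in the parameters.

(a) By A2 and compactness, finitely many bounded statistics make $(t,v)\mapsto E_{t,v}g$ an immersion on a compact neighborhood of $\mathcal K$. This map separates all sufficiently close points. Finitely many further statistics separate the remaining compact set of pairs. The resulting embedding has a smooth left inverse on a tubular neighborhood, which we multiply by a cutoff.

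(b) Near a given point, choose a basis of $S_{j-1}$ among the derivatives; this is possible by A3. The basis, $f$ and $\partial_tf$ are linearly independent, since only $f$ has nonzero integral and $j\le k$. Their integrals against suitable bounded functions form a matrix that is invertible near the point. We can therefore solve locally, with smooth coefficients,

$$\int\psi_1\,\partial_v^if\,d\mu=0\quad(0\le|i|<j),\qquad\int\psi_1\,\partial_tf\,d\mu=1.$$

A partition of unity gives a solution near $\mathcal K$. Taylor's formula gives the bound.

(c) The functions $\partial_vf,\dots,\partial_v^kf$ are linearly independent. Otherwise, by A3, the first dependence among them would hold throughout $O$, and differentiating it would give $S_k=S_{k-1}$. As in (b), there are thus simple $a_1,\dots,a_k$ with

$$E_{t,b+w}\,a_j(Y;t,b)=w^j+O(|w|^{k+1}).$$

Put $a_0=1$. By (1), $\lambda(t,b)=\int a_k\,\partial_tf\,d\mu=k!\,c_k(t,b)\ne0$.

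In the polynomial $(w'-w)^{k_*}(w+w')^{k-k_*}$, replace each monomial $w^iw'^j$ by $a_i(y;t,b)a_j(y';t',b)$. For $u=u'=0$, the mean of this statistic is the original polynomial plus terms of degree greater than $k$. Expand the mean in $w$ and $s=w'-w$.

For $D=k+1,\dots,2k-1$ in turn, we remove the monomials $s^iw^{D-i}$ with $i<2k-D$. To do so, add a combination of the products $a_{D-j}(y)a_j(y')$, $D-k\le j\le k-1$. The mean of such a product is $w^{D-j}(w+s)^j$ plus terms of higher degree. The square matrix of the coefficients $\binom ji$ is invertible by Vandermonde's determinant. So the combination exists, and its coefficients are smooth in $(t,t',b)$.

Each remaining monomial of degree $D\in(k,2k)$ is at most $Cr^{2k-D}R^{2D-2k}\le Cr^k$ in absolute value. The Taylor remainder is at most $CR^{2k}\le Cr^k$. Hence the mean at $u=u'=0$ is $O(r^{k_*}R^{k-k_*})$.

Because $k_*$ is even, the statistic equals $a_k(y)+a_k(y')$ plus multiples of products $a_i(y)a_j(y')$ with $i,j\ge1$. At $u=u'=w=w'=0$, both factors of such a product have mean zero. The derivatives of the mean in $u$ and $u'$ at that point are therefore $\lambda(t,b)$ and $\lambda(t',b)$. Divide by $2\lambda(t,b)$ and apply the mean value theorem in $(u,u')$. □

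The *polar form* $P[z_1,\dots,z_J]$ of a polynomial $P$ of degree at most $J$ is the unique symmetric function that is affine in each $z_l$ and satisfies $P[z,\dots,z]=P(z)$. For independent random vectors, $EP[G_1,\dots,G_J]=P[EG_1,\dots,EG_J]$.

**LEMMA 2.** *Let $F$ have bounded derivatives of order $J+1$, and let $P$ be its Taylor polynomial of degree $J$ at $\hat m$. If $|\hat m-m|\le\tau$, $R\le\tau$ and $|z_l-m|\le CR$ for all $l$, then*

$$|P[z_1,\dots,z_J]|\le C\sup_{|z-m|\le R}|F(z)|+C\tau^{J+1}.$$

**PROOF.** On the ball $|z-m|\le R$ we have $|P-F|\le C\tau^{J+1}$. Polar forms commute with affine changes of variable. Rescale the ball to the unit ball and use the equivalence of norms on polynomials of degree at most $J$. □

**PROOF OF THE UPPER BOUNDS.** We may assume $\alpha\le\beta$, since $\alpha=\beta$ already gives Stone's rate. If $k=\infty$, let $k$ stand in this proof for an integer exceeding $d/(2\alpha)$.

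*Smoothers.* Split the data into a fixed number of subsamples, each of size $n'\asymp n$. For the grid, use the residues of the first index. For the uniform design, give the subsamples independent Poisson sizes with mean $n'$. We choose $n'$ so that the data run out with exponentially small probability, and ignore that event.

Consider a dyadic partition into cubes of side $u\ge C_0n^{-1/d}$, with $C_0$ large. Each subsample has weights $\omega_i^u(x)$ with the following properties. They are polynomials of degree at most $\lceil\beta\rceil$ on each cube. They vanish unless $x$ and $X_i$ share a cube, and are bounded by $C/(nu^d)$. Finally, the operator

$$\Pi_u\phi(x)=E\sum_i\omega_i^u(x)\phi(X_i)$$

reproduces polynomials of that degree. For the grid, take least squares weights. For the uniform design, take the $L_2$ projection kernel divided by $n'$. On each cube $\Pi_u$ is bounded in sup-norm, so $|\Pi_u\phi-\phi|\le Cu^s$ if $\phi$ has smoothness $s\le\beta$.

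Take dyadic sides $H\asymp n^{-1/d}$ and $\ell\asymp n^{-a}$, where $0<a<1/d$ is chosen below. Put $R=H^\alpha$. The estimate is built separately on each cube $I$ of side $\ell$.

*The pilot.* The function $m(x)=E_{\theta(x),v(x)}g$ has smoothness $\alpha$, with a different constant $L$. Using the first subsample, let $\hat m$ be the value of $\sum_i\omega_i^\ell g(Y_i)$ at the center of $I$. Put $\hat\theta_0=T(\hat m)$. Let $\tau=n^{-c}$ with $c$ small, so that in particular $R,H/\ell\le\tau$. By Bernstein's inequality, with probability at least $1-1/n$,

$$\sup_I|\hat m-m|\le\tau,\qquad\sup_I|\hat\theta_0-\theta|\le\tau.\tag{3}$$

We work on this event. Fix $J$ with $\tau^{J+1}\le1/n$.

*One step.* Suppose that earlier subsamples have produced a polynomial $\hat\theta$ on $I$, of degree at most $\lceil\beta\rceil$, with $\Delta=\sup_I|\hat\theta-\theta|\le3\tau$. Condition on them. From $J$ new subsamples form independent estimates $G_l(x)=\sum_i\omega_i^H(x)g(Y_i)$. Their means are within $CR$ of $m(x)$.

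For $i$ in one more subsample, let $P_i$ be the Taylor polynomial of degree $J$ at $\hat m$ of $z\mapsto\psi_1(Y_i;\hat\theta(X_i),B(z))$. Set

$$U_i=P_i[G_1(X_i),\dots,G_J(X_i)],\qquad\hat\theta^+=\hat\theta+\sum_i\omega_i^\ell U_i.\tag{4}$$

Apply Lemma 2 to

$$F(z)=E_{\theta(x),v(x)}\psi_1(Y;\hat\theta(x),B(z))-(\theta-\hat\theta)(x).$$

If $|z-m(x)|\le R$, then $|B(z)-v(x)|\le CR$. Lemma 1(b) therefore gives

$$E(U_i|X_i=x)=(\theta-\hat\theta)(x)+O(R^k+\tau\Delta+1/n).\tag{5}$$

Split the sum in (4) according to the $O(n\ell^d)$ cubes of side $H$ in $I$. The parts are independent. The number of design points in such a cube has bounded moments, so each part has second moment $O((n\ell^d)^{-2})$. Norms on polynomials of fixed degree are equivalent, and hence

$$E\sup_I|\hat\theta^+-\theta|\le C\{\ell^\beta+(n\ell^d)^{-1/2}+R^k\}+C\tau\Delta.\tag{6}$$

If $\sup_I|\hat\theta^+-\hat\theta_0|>2\tau$, replace $\hat\theta^+$ by $\hat\theta_0$. By (3), this does not increase the error, and it keeps the error at most $3\tau$.

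Start from $\hat\theta_0$ and repeat the step $J$ times on new subsamples. The contribution of the initial error is then $O(1/n)$. So is that of the failure of (3), since the estimate is bounded. With $\ell\asymp n^{-1/(2\beta+d)}$, we obtain the upper bounds of Theorems 1 and 2(a).

*Pairs.* For Theorem 2(b), choose dyadic $\ell$ and $h$ with

$$\ell^\beta\asymp n^{-\rho},\qquad n^2\ell^dh^d\asymp n^{2\rho},\tag{7}$$

and put $r=h^\alpha$. Since $0<\rho<\beta/(2\beta+d)$, we have $H^2\le h\le H$. Formula (2) gives $r^{k_*}R^{k-k_*}\asymp n^{-\rho}$.

In each step take an additional subsample $(X_j',Y_j')$. Let $P_{ij}$ be the Taylor polynomial of degree $J$ at $\hat m$ of $z\mapsto\psi_2(Y_i,Y_j';\hat\theta(X_i),\hat\theta(X_j'),B(z))$. In (4), use

$$U_i=\frac1{n'h^d}\sum_jP_{ij}[G_1(X_i),\dots,G_J(X_i)],$$

where the sum is over the $X_j'$ in the same cube of side $h$ as $X_i$.

On $I$, the function $\theta-\hat\theta$ is within $C\ell^\beta$ of a polynomial of fixed degree. Its oscillation on a cube of side $h$ is therefore $O(\ell^\beta+\Delta h/\ell)$. By Lemmas 1(c) and 2, (5) holds with remainder $O(n^{-\rho}+\tau\Delta)$.

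The number of pairs used in a cube of side $H$ has second moment $O(nh^d)$. It is independent of the $G_l$, whose suprema on that cube have bounded moments. The variance of $\hat\theta^+(x)$ is thus $O((n\ell^d)^{-1}(nh^d)^{-1})=O(n^{-2\rho})$. So (6) holds with right side $Cn^{-\rho}+C\tau\Delta$, and the same iteration completes the proof. □

## 4. Lower bounds

Translate the parameters so that the origin is interior to $\mathcal K$.

We use Assouad's argument in the following form. Partition $[0,1]^d$ into cubes of side $\ell$. On each cube, independently, toss a fair coin to choose between two priors. Suppose that $\theta$ is nonrandom under each, and that the two choices differ by at least $c\varepsilon\ell^d$ in $L_1$. Suppose also that the total variation distance between the two laws of the responses in the cube, averaged over the design, is at most $1/2$. Then the Bayes risk is at least $c\varepsilon$. This follows by adding the two-point bounds, since the cubes are independent given the design.

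By A1, the squared Hellinger distance between $f(\cdot|t,0)$ and $f(\cdot|0,0)$ is $O(t^2)$. Take $v=0$, $\ell\asymp n^{-1/(2\beta+d)}$, and smooth bumps of height $c\ell^\beta$ for $\theta$. This gives $\mathcal R_n\ge cn^{-\beta/(2\beta+d)}$ for both designs. From now on $k<\infty$.

Let $F_N(t,w)$ be the Taylor polynomial of degree $N$ of $f(\cdot|t,w)$ at the origin. Its coefficients belong to $L_2(d\mu/f_0)$, where $f_0=f(\cdot|0,0)$. Write $\|\cdot\|_0$ for the norm of this space and of its tensor powers. A quantity is *negligible* if it is $O(n^{-2})$. An event is *rare* if its probability is $O(n^{-A})$ for every $A$.

**LEMMA 3.** *Fix $M$ and $c>0$. Let $(t_i,w_i)$ and $(t_i',w_i')$, $i\le M$, be random parameters bounded by $n^{-c}$. If $N$ is large enough, the squared Hellinger distance between $E\bigotimes_if(\cdot|t_i,w_i)$ and $E\bigotimes_if(\cdot|t_i',w_i')$ is at most*

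$$C\Big\|E\bigotimes_iF_N(t_i,w_i)-E\bigotimes_iF_N(t_i',w_i')\Big\|_0^2+O(n^{-2}).\tag{8}$$

**PROOF.** Consider the responses for which the suprema in A1, up to order $N+1$, are at most $n^{c/2}$. By Markov's inequality, their complement is rare under both mixtures. On this set, $1/2\le f/f_0\le2$ and $|f-F_N|\le Cn^{-cN}f_0$. Apply $(\sqrt q-\sqrt{q'})^2\le(q-q')^2/q$ there. □

We shall also use parameters that have bounded moments of all orders and exceed $n^{-c}$ only on a rare event. Any such value is replaced by zero when a response is generated. This changes (8) negligibly.

The next lemma converts a change in $t$ into an operator acting on $w$. Here $f$ is regarded as a formal power series, and $\partial=\partial_w$.

**LEMMA 4.** *Let $\gamma=0$, or let $p=1$ and $\gamma=c_k(0,0)$. There is a formal operator*

$$V=1+\sum_{m\ge1}\ \sum_i\ \sum_{1\le|j|\le km}a_{mij}\,t^mw^i\partial^j$$

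*such that $\exp(\gamma t\partial^k)f(\cdot|0,w)=Vf(\cdot|t,w)$. In the second case, only terms with $2j\le(2k-1)m+i$ occur.*

**PROOF.** Let $D_s$ be the operator in (1) at $t=s$, and put $g_s=e^{\gamma(t-s)\partial^k}f(\cdot|s,w)$. Then $\partial_sg_s=Q_sg_s$, where

$$Q_s=e^{\gamma(t-s)\partial^k}(D_s-\gamma\partial^k)e^{-\gamma(t-s)\partial^k}.$$

Iterated integration gives $g_0=Vg_t$, with

$$V=\sum_{l\ge0}(-1)^l\int_{0<s_1<\dots<s_l<t}Q_{s_1}\cdots Q_{s_l}\,ds.$$

The operator $Q_s$ annihilates constants. It is obtained from $D_s-\gamma\partial^k$ by substituting $w+k\gamma(t-s)\partial^{k-1}$ for $w$. This gives the stated form of $V$.

In the second case, give $s$ and $t$ the weight $2k-1$, give $w$ the weight $1$, and give $\partial$ the weight $-2$. All monomials of $D_s-\gamma\partial^k$ have weight at least $1-2k$. The substitution preserves weights, and reordering by $\partial w=w\partial+1$ cannot lower them. Each integration adds $2k-1$. So all monomials of $V$ have nonnegative weight. □

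Let $V_N$ be the part of $V$ with $m+|i|\le N$. Each power of $t$ carries at most $k$ derivatives, so

$$e^{\gamma t\partial^k}F_N(0,w)-V_NF_N(t,w)\tag{9}$$

is a polynomial with no terms of degree below $N/k$. It is negligible for $|t|,|w|\le n^{-c}$ and large $N$.

**PROOF OF THE LOWER BOUND IN THEOREM 1.** Take $\gamma=0$, $r=c_1n^{-\alpha/d}$ and $t=c_2r^k$. Let $Z^0$ be uniform on $[-r,r]^p$. Consider the functional $P\mapsto E(V_NP)(Z^0)$ on polynomials of degree at most $N$. It maps $1$ to $1$. On the monomials in $w/r$, it differs from $EP(Z^0)$ by at most $Cc_2$. For small $c_2$ it is therefore represented by a positive polynomial density on $[-r,r]^p$. Let $Z^1$ have this density.

Under one prior, let $\theta=0$ and let the $v(X_i)$ be independent copies of $Z^0$. Under the other, let $\theta=t$ and use $Z^1$. Interpolate $v$ by disjoint smooth bumps. For small $c_1$, both priors are supported by $\Theta$. By (9) and Lemma 3, the squared Hellinger distance between the two laws of the sample is $O(1/n)$. Hence $\mathcal R_n\ge ct\ge cn^{-k\alpha/d}$. □

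For the uniform design, the prior must also be hard to detect from groups of neighboring observations. When $k$ is odd, this is arranged by a special kernel.

Let $\phi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For a tuple $x$ of points of $R^d$, put

$$D(x)=\Big(\sum_{i,l}|x_i-x_l|^4\Big/\sum_{i,l}|x_i-x_l|^2\Big)^{1/2},\qquad\Phi_u(x)=\phi(D(x)/u),$$

with $D=0$ on constant tuples. Then $D$ is comparable to the diameter and $\Phi_u$ is smooth. If the tuple takes exactly two values, $D$ is their distance. Define

$$T_j(u,u')=\operatorname{Sym}\big[\Phi_u(x_1,\dots,x_j)\,\Phi_{u'}(x_1,x_{j+1},\dots,x_k)\big],$$

where Sym averages over permutations of $x_1,\dots,x_k$.

**LEMMA 5.** *Let $k\ge3$ be odd, let $q$ be a fixed positive integer, and let $h=\eta^{2q}H$ with $\eta\le1/2$. Put $h_i=\eta^{-i}h$ and $H_i=\eta^iH$. There is a linear combination $\kappa$ of boundedly many $T_j(u,u')$, with bounded coefficients, such that:*

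(i) *in every term, $h\le u\le u'\le H_1$ and $u^ju'^{\,k-j}\ge\eta h^{k-1}H$;*

(ii) *$\kappa=1$ on constant tuples;*

(iii) *$\kappa=0$ on tuples that take exactly two values, more than $2h$ apart;*

(iv) *if $\kappa\ne0$ on a tuple with at least three values, then three distinct values satisfy $|x-x'|\le Ch_i$ and $|x-x''|\le CH_i$ for some $0\le i\le q$.*

**PROOF.** The polynomial

$$P(a)=\frac ak-\frac12+\frac{(a-1)(a-2)\cdots(a-k+1)}{2\,(k-1)!}$$

has degree $k-1$. It satisfies $P(k)=1$, and $P(a)+P(k-a)=0$ for $a=1,\dots,k-1$. Since $k$ is odd, $P(0)=0$. We can thus write

$$P(a)=\sum_{j=1}^{k-1}\pi_j\binom aj\Big/\binom kj,\qquad\sum_j\pi_j=1.$$

Let $s=h_q=H_q=(hH)^{1/2}$. Consider a tuple with two values, of multiplicities $a$ and $k-a$, at distance $z>2h$. There

$$T_j(h,s)=\phi(z/s)\Big\{\binom aj+\binom{k-a}j\Big\}\Big/\binom kj.$$

So $\sum_j\pi_jT_j(h,s)$ satisfies (ii) and (iii). Its terms with $j\le k-2$ satisfy (i), because $h^js^{k-j}\ge h^{k-2}s^2=h^{k-1}H$.

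Define $\kappa$ by replacing the remaining term $T_{k-1}(h,s)$ with

$$\sum_{i=0}^{q-1}T_{k-1}(h_i,H_{i+1})-\sum_{i=1}^{q-1}T_{k-1}(h_i,H_i).\tag{10}$$

Suppose that $2u\le u'$. On a two-valued tuple, each summand of the average $T_{k-1}(u,u')$ equals $\phi(z/u')$ if its first $k-1$ arguments coincide, and $\phi(z/u)$ otherwise. Thus $T_{k-1}(u,u')$ is there a function of $u$ plus a function of $u'$, and (10) telescopes to $T_{k-1}(h,s)$. On constant tuples (10) equals $1$. Hence (ii) and (iii) are preserved.

The new terms satisfy (i), since $h_iH_i=hH$ and $h_i\ge h$. Property (iv) follows from the supports of the terms, with $i=q$ for those with $j\le k-2$. □

**PROOF OF THE LOWER BOUNDS IN THEOREM 2.** Assume $k\alpha/d<\beta/(2\beta+d)$. Two cases are treated together.

In *Case I*, $p$ and $k$ are arbitrary, $\gamma=0$, and $\rho$ is defined by (2) with $k_*$ replaced by $k$. In *Case II*, $p=1$, $k$ is odd, $\gamma=c_k(0,0)$, and $\rho$ is as in (2). In both cases $\rho<\beta/(2\beta+d)$. It suffices to prove $\mathcal R_n\ge n^{-\rho-\delta}$ in each. Case I then gives (a), and (b) for even $k$. Case II gives (b) for odd $k$.

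*Step 1. Scales.* Choose $\ell$ and $h$ by (7), and put $H=n^{-1/d}$, $r=h^\alpha$ and $R=H^\alpha$. Both $h/H$ and $R^2/r$ are of the order of negative powers of $n$. Also, $n^{-\rho}\asymp r^k$ in Case I and $n^{-\rho}\asymp r^{k-1}R$ in Case II.

Fix a large integer $q$. Define $\eta$, $h_i$ and $H_i$ as in Lemma 5, and set

$$\bar h=\eta^2h,\qquad\bar r=\eta\bar h^\alpha,\qquad\varepsilon=\eta^{1+k(1+2\alpha)}n^{-\rho}.$$

We shall show that $\mathcal R_n\ge c\varepsilon$. This is enough, since $q$ is arbitrarily large.

For large $q$ we have $R^2\le\bar r$. Then $\varepsilon\le C\eta\bar r^k$ in Case I and $\varepsilon\le C\eta\bar r^{k-1/2}$ in Case II. By Lemma 4, every term of $V_N-1$ satisfies

$$\varepsilon^mR^{|i|}\le C\eta\,\bar r^{|j|}.\tag{11}$$

Join two design points if their distance is at most $C_1H_1$, where $C_1$ is a large constant. Call the connected components *clusters*. The expected number of connected sets of $M+1$ points is $O(n\eta^{dM})$. Fix $M$ so that this tends to zero. Then fix a large $N$.

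Consider one cube $I$ of side $\ell$. Let $t(x)$ be a smooth bump of height $\varepsilon$, obtained by rescaling a fixed bump and supported in the middle third of $I$. The two priors on $I$ will be

$$(\theta,v)=(0,\ W^++Z^0)\qquad\text{and}\qquad(\theta,v)=(t,\ W^-+Z^1).\tag{12}$$

Each random field here is a sum of functions, called shapes, drawn from a Poisson process; for $Z^1$ this holds conditionally on $W^-$. If the process has intensity $\Lambda$, the joint cumulant of the sum at $x_1,\dots,x_j$ is $\int w(x_1)\cdots w(x_j)\,\Lambda(dw)$, coordinatewise if $p>1$.

*Step 2. The fields $W^\pm$.* In Case I, take $W^\pm=0$. In Case II, we construct fields whose joint cumulants of orders up to $MN$ agree, except at order $k$. At that order, the difference will be

$$k!\,\gamma\,\frac{t(x_1)+\dots+t(x_k)}k\,\kappa(x_1,\dots,x_k),\tag{13}$$

up to a uniformly negligible error.

Take one term $T_j(u,u')$ of $\kappa$, before symmetrization. Put $u_l=u$ for $l\le j$ and $u_l=u'$ for $l>j$. The term is a fixed smooth, compactly supported function of the variables $(x_l-x_1)/u_l$, $l\ge2$. By Fourier inversion, it is an integral of products of sines and cosines of $x_1,\dots,x_k$ against a signed measure of bounded mass. With a negligible error, the frequency in $x_l$ may be restricted to be at most $C/(\eta u_l)$ for every $l$.

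Let $\chi$ be a smooth probability density on the unit ball. Let $\tilde\chi$ be a smooth cutoff equal to $1$ on a sufficiently large ball. The term is unchanged when multiplied by

$$\int H_1^{-d}\,\chi\Big(\frac{x_1-z}{H_1}\Big)\prod_{l\ge2}\tilde\chi\Big(\frac{x_l-z}{H_1}\Big)\,dz.$$

For each summand $t(x_l)$ in (13), absorb $t/\varepsilon$ into the $l$th factor. Then multiply the $l$th factor by $\eta(\eta u_l)^\alpha$ for every $l$, and compensate in the measure. In this way (13) is written, up to a negligible error, as

$$k!\int\operatorname{Sym}(g_1\otimes\dots\otimes g_k)\,d\Gamma.$$

Each $g_l$ is supported within $CH_1$ of a center $z$, which lies within $CH_1$ of the support of $t$. Its Hölder norm of order $\alpha$ is $O(\eta)$, and its derivatives of order $m\ge0$ are $O(\eta R(\eta h)^{-m})$. By Lemma 5(i), the mass of $|\Gamma|$ with center in a given cube of side $H_1$ is at most

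$$C\varepsilon\,\eta^{-k(1+\alpha)-\alpha}/(r^{k-1}R)\le C.$$

Let $\sigma$ be a finite signed measure on $[-1,1]$ with $\int\xi^j\,d\sigma=1_{\{j=1\}}$ for $0\le j\le MN$. Give the shape $w=\sum_l\xi_lg_l$ the signed intensity $\Gamma\otimes\sigma^{\otimes k}$. For $j\le MN$, the integral of $w(x_1)\cdots w(x_j)$ vanishes unless $j=k$. For $j=k$, it is the expression for (13) just obtained. Let $W^+$ and $W^-$ be the Poisson sums whose intensities are the positive and negative parts of this measure.

Except on a rare event, at most $\log^2n$ shapes meet any ball of radius $H_1$. On a ball where this holds, the derivatives of $W^\pm$ of order $m\ge0$ are $O(R(\eta h)^{-m})$.

*Step 3. The fields $Z^0$ and $Z^1$.* These have the shapes $\bar r\zeta\chi((x-z)/\bar h)$, with $\zeta\in[-1,1]^p$ and $z$ in the middle half of $I$. The field $Z^0$ has intensity $\bar h^{-d}dz\,d\zeta$ and is independent of $W^\pm$. The law of $Z^0(x)/\bar r$ is the same for all $x$ near the support of $t$, and it does not depend on $n$.

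Given $W^-$, and writing $w=W^-(x)$, we want

$$EP(w+Z^1(x))=E(V_NP)(w+Z^0(x)),\qquad\deg P\le N,\tag{14}$$

where $V_N$ is evaluated at $t=t(x)$. This prescribes the moments of $Z^1(x)/\bar r$, and hence its cumulants, for the multi-indices $\nu$ with $1\le|\nu|\le N$. Let $\delta_\nu(x)$ be the prescribed cumulant minus that of $Z^0(x)/\bar r$.

Apply (14) to $P(\cdot)=((\cdot-w)/\bar r)^\nu$. A term of $V_N-1$ contributes a polynomial in $t/\varepsilon$ and $w/R$ with coefficients $O(\varepsilon^mR^{|i|}\bar r^{-|j|})$, and it contributes only if $|j|\le|\nu|$. Cumulants are polynomials in moments of no higher order. By (11), $\delta_\nu$ is therefore a polynomial in $t(x)/\varepsilon$ and $W^-(x)/R$ that vanishes where $t=0$. Its coefficients are $O(e_\nu)$, where

$$e_\nu=\min(\eta,\ \varepsilon\bar r^{-|\nu|}).$$

Where the bounds of Step 2 hold, its derivatives of order $m$ are $O(e_\nu(\eta h)^{-m})$.

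Let $A_\nu$ be convolution with the probability density proportional to $\chi^{|\nu|}(\cdot/\bar h)$. Since $\bar h/(\eta h)=\eta$, we have $(1-A_\nu)^m\delta_\nu=O(e_\nu\eta^m)$. For a large fixed $m$, put

$$b_\nu=\Big(\int\chi^{|\nu|}\Big)^{-1}\sum_{l<m}(1-A_\nu)^l\delta_\nu.$$

Then $b_\nu=O(e_\nu)$, and $(\int\chi^{|\nu|})A_\nu b_\nu-\delta_\nu$ is negligible. Set $b_\nu(z)=0$ instead if more than $\log^2n$ shapes of $W^-$ meet the ball of radius $H_1$ about $z$.

Choose polynomials $L_\nu$ on $[-1,1]^p$ with $\int\zeta^{\nu'}L_\nu\,d\zeta=1_{\{\nu'=\nu\}}$ for $|\nu'|\le MN$. Given $W^-$, let $Z^1$ have intensity

$$\bar h^{-d}\Big\{1+\sum_\nu b_\nu(z)L_\nu(\zeta)\Big\}dz\,d\zeta.$$

The factor in braces is $1+O(\eta)$, so it is positive. Outside a rare event, (14) holds up to a negligible error for polynomials with bounded coefficients. Moreover, $\bar r^{|\nu|}b_\nu=O(\varepsilon)$. So all joint cumulants of $Z^1$ given $W^-$, up to order $MN$ and at arbitrary points, are within $O(\varepsilon)$ of those of $Z^0$.

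Every shape is supported inside $I$ and has Hölder norm $O(\eta)$. Except on a rare event, only $O(\log^2n)$ shapes cover any point. Also, $\varepsilon=o(\ell^\beta)$. When the priors (12) are used on all the cubes, the event $(\theta,v)\notin\Theta$ is therefore rare.

*Step 4. Comparison of the two laws.* Condition on a design whose clusters have at most $M$ points. The fields have dependence range $O(H_1)$. For large $C_1$, different clusters thus have independent responses under both priors. It is enough to add their squared Hellinger distances.

Consider the points of a cluster that lie in $I$. Call the cluster *exceptional* if two of them are within $2h$, or if three of them are placed as in Lemma 5(iv). Since $h_iH_i=hH$ and $nH^d=1$, the expected number of exceptional clusters is at most

$$Cn^2\ell^dh^d+C\sum_{i=0}^qn^3\ell^d(h_iH_i)^d\le Cn^{2\rho}.\tag{15}$$

On any cluster, Steps 2 and 3 show that the joint moments of $v$ under the two priors differ by $O(\varepsilon)$, up to order $MN$. The values of $\theta$ differ by at most $\varepsilon$. By Lemma 3, an exceptional cluster contributes $O(\varepsilon^2)$.

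Now let $x_1,\dots,x_m$ be the points of a cluster that is not exceptional. Given $W^-$, the variables $Z^1(x_i)$ are independent, and so are the $Z^0(x_i)$. By (14) and (9),

$$E\bigotimes_iF_N\big(t(x_i),W^-(x_i)+Z^1(x_i)\big)$$

differs negligibly from

$$E\bigotimes_i\big[e^{\gamma t(x_i)\partial^k}F_N(0,\cdot)\big]\big(W^-(x_i)+Z^0(x_i)\big).\tag{16}$$

In Case I, this is already the corresponding expression for the first prior.

In Case II, Lemma 5 shows that $\kappa$ vanishes on every nonconstant tuple drawn from the cluster. By (13), the formal cumulant generating functions of $(W^+(x_i))_i$ and $(W^-(x_i))_i$, in variables $\xi_i$, differ by $\sum_i\gamma t(x_i)\xi_i^k$. This holds through degree $MN$, with negligible errors in the coefficients. Consequently, for polynomials $P$ of degree at most $MN$,

$$EP(W^+)=E\Big[\prod_ie^{\gamma t(x_i)\partial_i^k}P\Big](W^-),$$

up to a negligible error. So (16) again differs negligibly from $E\bigotimes_iF_N(0,W^+(x_i)+Z^0(x_i))$.

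By Lemma 3, the clusters that are not exceptional contribute $O(1/n)$ in total. By (15), the squared Hellinger distance on $I$, averaged over the design, is at most $C\varepsilon^2n^{2\rho}+o(1)=o(1)$.

Assouad's argument now gives a Bayes risk of at least $c\varepsilon$. Estimates may be taken bounded, so the rare event $(\theta,v)\notin\Theta$ can be discarded. Hence $\mathcal R_n\ge c\varepsilon$. □

**REMARK 1.** Below the threshold, $\alpha<d/(2k)$. For real-valued $v$ and $d\le2k$, in particular for $d\le4$, Theorem 2 therefore determines the exponent for all $\alpha$ and $\beta$.

**REMARK 2.** For the ordered logit model with four categories, on the region in Example 3, Theorem 2(b) gives $\rho=5/(4+2d/\beta+d/\alpha)$. The formula for even orders would give the strictly larger value $6/(6+3d/\beta+d/\alpha)$, which cannot be attained.

**REMARK 3.** For the uniform design below the threshold, the exact exponent is not determined here when $p>1$ or $\alpha>1$. Nor do we show that the factor $n^{-\delta}$ can be removed. The estimates use $\alpha$, $\beta$ and the design distribution. An unknown rough design density can change the rates, as Aronow and Lopatto (2026) show for a constant variance.

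## APPENDIX

**Scale model (Example 2).** The derivatives of $g$ are linearly independent, as their Fourier transforms show. So $\dim S_j=j$. By equivariance, the order does not depend on $(t,v)$.

If the order is finite, $(yg)'$ is a linear combination of $g',\dots,g^{(k)}$. The characteristic function $\varphi$ of $g$ then satisfies $\xi\varphi'(\xi)=P(\xi)\varphi(\xi)$ for $\xi\ne0$, where $P$ is a polynomial with $P(0)=0$. Since $\varphi$ is continuous and $\varphi(0)=1$, it is the exponential of a polynomial. By the theorem of Marcinkiewicz (1939), a characteristic function of this form is normal or degenerate. Hence $g$ is normal.

**Ordered logit model (Example 3).** Use the coordinates $p_j=P(Y\le j)$, $j\le m$. By induction, $\partial_v^ip_j$ is $p_j(1-p_j)$ times a polynomial in $p_j$ of exact degree $i-1$, the same for all $j$. So $S_i$ consists of the vectors $(p_j(1-p_j)P(p_j))_j$ with $\deg P<i$. Its dimension is $i$ for $i\le m$.

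On the other hand,

$$\partial_tp_j=-t^{-1}p_j(1-p_j)\operatorname{logit}p_j.$$

The order is therefore $m$ exactly when the divided difference of the logit function at $p_1,\dots,p_m$ is nonzero. The derivative of order $m-1$ of that function is

$$(m-2)!\,\{(1-x)^{1-m}+(-1)^mx^{1-m}\}.$$

It is positive on $(0,1)$ if $m$ is even, and on $(1/2,1)$ if $m$ is odd. When $v<b_1$, all the $p_j$ exceed $1/2$.
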